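# A Short Proof that Revenue-Maximizing Two-Part Tariffs Can Be Computed Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-part tariff charges a fee for entry and a price for each unit bought. Balcan, Prasad, and Sandholm showed that, given $N$ sampled valuations over $K$ units, a tariff of maximum empirical revenue can be found in $O(N^3K^3)$ time. We give a short, self-contained proof with the better bound $O(N^3K^2)$. The algorithm writes down at most $N^2K$ tariffs from one formula and keeps the best. The proof follows buyers' utilities instead of their purchases, and consists of one lemma about affine functions, used twice. Using the same lemma $2L$ times gives their $(NK)^{O(L)}$ bound for menus of $L$ tariffs. Both proofs extend to several buyers who share a limited supply.

## 1 Introduction

Under a *two-part tariff (TPT)* $(p_1,p_2)$, a customer who takes $q\ge 1$ units pays $p_1+qp_2$. A car-sharing club with annual dues and an hourly rate is an example. A club with $L$ such plans offers a *menu* of length $L$.

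In his study of amusement park pricing, Oi [1971] set the entry fee equal to the surplus of the marginal customer, which leaves only the unit price to be chosen. Balcan, Sandholm, and Vitercik [2018] considered a seller who knows her customers only through samples, and showed that few samples suffice for empirical revenue to approximate expected revenue. Balcan, Prasad, and Sandholm [2020] then gave algorithms that maximize empirical revenue.

We give a simpler proof of their main theorem. Purchases and payments jump as prices move, and the earlier exact algorithms keep track of these jumps. A buyer's utility does not jump. When the fee is set as Oi sets it, that utility is the difference of two functions, each the maximum of $K$ lines. It is enough to try the unit prices at which these functions bend.

### 1.1 Problem Formulation

The input is a list of samples $S=(v^1,\dots,v^N)$, where $v^j:\{1,\dots,K\}\to\mathbb R$. Until Section 2.3, each sample is a single buyer. Valuations need not be monotone, concave, or in general position.

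Given a menu $\mathbf p=((p_1^1,p_2^1),\dots,(p_1^L,p_2^L))\in\mathbb R^{2L}$, buyer $j$ has $KL+1$ *options*. He may take $q\geq 1$ units under tariff $\ell$, for utility $v^j(q)-p_1^\ell-qp_2^\ell$. He may also take nothing, with value, payment, and utility zero. We write $U_j(\mathbf p)$ for his largest utility, and call an option that attains it a *best response*. The empirical revenue $\widehat{\mathrm{Rev}}_S(\mathbf p)$ is the average payment when all buyers choose best responses.

As usual, ties go to the highest payment. Balcan et al. [2020] specify only that a buyer with zero utility buys, which is consistent with this rule when values are nonnegative. Section 2.3 treats other tie-breaking rules. Prices may have either sign, and two remarks below cover nonnegative prices. Running time counts arithmetic operations and comparisons.

### 1.2 Summary of the Contributions

In Section 2.1 we prove that an optimal TPT can be found in $O(N^3K^2)$ time. This gives the guarantee of Theorem 1 of Balcan et al. [2020], by a different algorithm and with a factor of $K$ to spare.

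Their algorithm rotates a tariff line about each of the $NK$ points $(q,v^i(q))$. It stores every buyer's current quantity, finds the next event among two kinds of thresholds, and updates the stored quantities. Its analysis bounds how often each buyer can switch. Our algorithm has no events to order and no quantities to update, and simultaneous switches need no attention. Taking the pointwise maximum of two valuations turns both kinds of thresholds into one formula.

In Section 2.2 we derive their Theorem 2, on menus, from the same lemma, without enumerating regions or solving linear programs. In Section 2.3 we recover their bounds for multiple buyers. None of the proofs relies on a cited result.

### 1.3 Additional Related Research

The closest later work is by Balcan, Seiler, and Sharma [2024]. They use computational geometry to enumerate the regions of the price plane on which revenue is linear. They prove that there are $O(N^2K)$ regions, and obtain running time $O(N^2K+NK\log(NK))$. Their algorithm is faster than ours, and their count already has the order of our candidate list. What we add is a proof in which no planar subdivision is built or counted.

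Balcan and Beyhaghi [2023] give a simple algorithm that searches a grid of prices, but it is approximate. They also observe that, with finitely many buyer types, the corners of the linear regions suffice. Section 2.2 is a version of this standard corner argument. For $L=1$, evaluating every intersection of indifference lines gives only $O(N^3K^4)$, which falls short of the main theorem. Grigoriev et al. [2006] studied affine pricing with a fixed number of parameters for single-minded buyers.

Our first step, setting the fee to some buyer's surplus, is Oi's idea and corresponds to Lemma 1 of Balcan et al. [2020]. That paper also uses the fact that a linear revenue function is largest at an endpoint. Reasoning about utilities in place of payments is standard in mechanism design [Myerson, 1981]. We have not seen identity (4) below, or the candidate formula it yields, used for this problem before.

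## 2 Algorithms for Optimal Tariffs and Menus

We treat one TPT first, then menus, and then multiple buyers. In each case the algorithm evaluates an explicit list of candidates.

### 2.1 A Direct Algorithm for a Single TPT

The lemma says that, along a path of prices, we need only look where a price or a utility bends.

**Lemma 1.** *Let $\mathbf p(t)$ be a family of menus indexed by a closed interval $J\subseteq\mathbb R$, possibly unbounded. Let $B\subseteq J$ be a finite nonempty set that contains the finite endpoints of $J$. It cuts $J$ into closed subintervals, which we call pieces. If $\mathbf p(t)$ and every $U_j(\mathbf p(t))$ are affine on each piece, then $\widehat{\mathrm{Rev}}_S(\mathbf p(t))$ attains its maximum over $J$ at a point of $B$.*

*Proof.* Any $t_0\in J\setminus B$ is interior to a piece $I$. Freeze each buyer's choice at $t_0$. The difference between $U_j(\mathbf p(t))$ and the utility of $j$'s frozen choice is affine and nonnegative on $I$. It is zero at the interior point $t_0$, so it is zero on all of $I$. Thus the frozen choices are best responses throughout $I$.

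Their average payment $g(t)$ is affine on $I$. It is bounded above there, because a best response never costs more than its value. Since $I$ is a segment or a ray, $g$ is largest at a finite endpoint $b\in B$. Hence $\widehat{\mathrm{Rev}}_S(\mathbf p(b))\ge g(b)\ge g(t_0)=\widehat{\mathrm{Rev}}_S(\mathbf p(t_0))$. $\square$

Define buyer $j$'s *surplus* at unit price $t$ by

$$s_j(t)=\max_{1\le q\le K}\big(v^j(q)-qt\big). \tag{1}$$

His utility under a single TPT is then

$$U_j(p_1,p_2)=\max\{s_j(p_2),\,p_1\}-p_1. \tag{2}$$

For buyers $i$ and $j$, possibly equal, let $w_{ij}(q)=\max\{v^i(q),v^j(q)\}$, and put

$$t_{ijq}=\min_{1\le r<q}\frac{w_{ij}(q)-w_{ij}(r)}{q-r}\qquad(2\le q\le K). \tag{3}$$

Let $B_i$ consist of $0$ and the numbers $t_{ijq}$ for all $j$ and $q$.

> **Algorithm 1.** Among the tariffs $(s_i(t),t)$ with $1\le i\le N$ and $t\in B_i$, return one of largest empirical revenue.

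**Theorem 1.** *Algorithm 1 returns a TPT of maximum empirical revenue and runs in $O(N^3K^2)$ time.*

*Proof.* We move an arbitrary tariff $(p_1,p_2)$ onto the list without losing revenue.

First vary the fee, along the path $t\mapsto(t,p_2)$. By (2), Lemma 1 applies with $J=\mathbb R$ and $B=\{s_1(p_2),\dots,s_N(p_2)\}$. So we may assume that $p_1=s_i(p_2)$ for some $i$.

Now vary the unit price, along the path $t\mapsto(s_i(t),t)$. Write

$$s_{ij}(t)=\max\{s_i(t),s_j(t)\}=\max_q\big(w_{ij}(q)-qt\big).$$

On this path the fee is $s_{ii}(t)$, and (2) becomes

$$U_j(s_i(t),t)=s_{ij}(t)-s_{ii}(t). \tag{4}$$

The function $s_{ij}$ is a maximum of $K$ lines, so it bends only at a point $t$ where at least two quantities attain the maximum. Let $q$ be the largest of them. Then $w_{ij}(q)-qt\ge w_{ij}(r)-rt$ for all $r<q$, with equality for some such $r$. This says that $t=t_{ijq}$. So Lemma 1 applies with $J=\mathbb R$ and $B=B_i$, and some listed tariff earns at least as much as the one we started from.

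The list has at most $N(1+N(K-1))\le N^2K$ entries. Each takes $O(K)$ time to compute and $O(NK)$ time to evaluate. $\square$

For example, let $v^1=(3,3)$ and $v^2=(0,5)$. Then $w_{12}=(3,5)$, which gives unit price $2$ and fee $s_1(2)=1$. This tariff extracts both buyers' full value, although its unit price is a marginal value of neither buyer.

**Remark.** To require $p_2\ge0$, discard the negative members of $B_i$ and take $J=[0,\infty)$ in the second step.

To require $p_1\ge0$ as well, add a buyer whose values are all zero. He pays nothing at nonnegative prices. Set $v^j(0)=0$ for all $j$, allow $q=0$ in (1), and allow $0\le r<q\le K$ in (3). Now every surplus is nonnegative, the added buyer's surplus is $0$ for $t\ge0$, and (2) still holds for $p_1\ge0$. Both steps therefore go through with $J=[0,\infty)$, in the same running time.

### 2.2 An Algorithm for Menus of TPTs

For a menu, we apply Lemma 1 once for each of its $2L$ prices.

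**Theorem 2.** *A length-$L$ menu of maximum empirical revenue can be found in $(NK)^{O(L)}$ time.*

*Proof.* We may assume that $L\le K$, since a menu needs only one cheapest tariff for each quantity and can be padded with repeats. Let $\mathcal E$ consist of the following linear equations in $\mathbf p$:

- for each buyer and each two options, the equation saying that he is indifferent between them;
- for each of the $2L$ prices, the equation saying that it is zero.

Then $|\mathcal E|\le N(KL+1)^2+2L=O(NK^4)$.

Suppose that a menu satisfies $d<2L$ linearly independent equations of $\mathcal E$. Choose a line through it on which they all hold. Let $B$ be the set of points that are the unique solution, on this line, of some equation of $\mathcal E$. This set is finite, and it is nonempty because some price varies along the line. Inside a piece, no comparison between two options changes, so every $U_j$ is affine on each piece.

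Lemma 1 now moves the menu to a point of $B$ without loss of revenue. A further equation holds there. It is independent of the first $d$, because it does not hold on the whole line.

Starting from any menu with $d=0$, we thus reach the unique solution of some $2L$ equations of $\mathcal E$. The algorithm solves every nonsingular system of $2L$ such equations and returns the solution of largest revenue. This takes $O\big(|\mathcal E|^{2L}(L^3+NKL)\big)=(NK)^{O(L)}$ time. $\square$

**Remark.** For nonnegative prices, let $J$ be the part of the line inside the nonnegative orthant, and replace $B$ by $B\cap J$. The interval $J$ has a finite endpoint, and all its finite endpoints lie in $B$. So the same proof applies, and the algorithm discards solutions with a negative price.

### 2.3 Extension to Multiple Buyers

Now let each sample contain $n$ buyers, and let revenue be the average over samples of their total payment. A menu is *feasible* if the buyers in every sample take at most $K$ units in total.

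Ties now affect feasibility, so we consider two conventions. Under the first, the seller selects the best responses that pay most, subject to supply. Under the second, each buyer follows his own fixed rule, and an optimum need not be attained. The second convention with $n=1$ also covers fixed tie-breaking rules in Theorem 1.

**Proposition 1.**

*(a) If the seller resolves ties, an optimal feasible TPT can be found in $O(n^3N^3K^3)$ time, and an optimal feasible length-$L$ menu in $(nNK)^{O(L)}$ time.*

*(b) Suppose that each buyer resolves ties by a given ranking of the quantities, with buying nothing ranked last. Whenever an optimal feasible TPT exists, one can be found in $O(n^3N^3K^2)$ time.*

*Proof.* (a) Feasible menus exist, since high fees exclude everyone. In the proof of Lemma 1, start from a feasible menu and freeze the seller's selection. Its quantities do not change, so the endpoint reached is also feasible. The candidate lists of Theorems 1 and 2, built from all $nN$ valuations, therefore contain an optimum.

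To evaluate a candidate on one sample, let $c(q)$ be the cheapest price of $q$ units, with $c(0)=0$. Let $F_j(k)$ be the most that the first $j$ buyers can pay through best responses that use at most $k$ units. Then $F_0(k)=0$ and

$$F_j(k)=\max_q\big(F_{j-1}(k-q)+c(q)\big),$$

where $q\le k$ ranges over buyer $j$'s best-response quantities and an empty maximum is $-\infty$. The sample's revenue is $F_n(K)$, with $-\infty$ meaning that the candidate is infeasible. This takes $O(nK^2)$ time for each of the $N$ samples. There are at most $(nN)^2K$ candidate tariffs and $(nNK)^{O(L)}$ candidate menus, which gives both bounds.

(b) Put one tariff that sells nothing on the list, and consider an optimum $(p_1,p_2)$ that sells something. Raising $p_1$ to the least surplus of a purchaser changes nobody's choice. So optimality forces $p_1=s_i(p_2)$ for some $i$.

Consider the path $(s_i(t),t)$, cut into pieces by $B_i$. The first paragraph of the proof of Lemma 1 shows that any best response at an interior point of a piece is a best response on the whole piece. Each buyer's set of best responses is therefore constant on the interior of a piece. So are his choice and the feasibility of the tariff, and revenue is affine there. Hence, if one interior point is optimal, all are.

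It thus suffices to sort each $B_i$ and add one interior point of every piece. There are still $O(n^2N^2K)$ candidates, and each is evaluated and checked for feasibility in $O(nNK)$ time. This dominates the cost of sorting. $\square$

## 3 Conclusions and Future Research

Some optimal two-part tariff is determined by two buyers. Its unit price is zero or a slope of the pointwise maximum of their valuations, and its fee is the surplus of one of them. Trying all such tariffs proves the main theorem of Balcan et al. [2020] with a smaller running time. The same lemma gives their algorithmic results for menus and for multiple buyers.

For menus, our list still comes from solving all small systems of indifference equations. Is there a formula like (3) that gives a much shorter list when $L=2$ or $L=3$?
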